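# Reducing Label Ranking to Subsets of k Labels: The Optimal Factor for Kendall's Tau Is $1+k^{-1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinker and Hüllermeier decompose label ranking into multiclass problems on small label subsets. We determine how much accuracy is lost when only the solutions of such subproblems, and no class probabilities, are available for aggregation. The loss is Kendall's distance, all subsets of at most $k$ labels may be used, and predictions may be randomized. Suppose that each local predictor is at least as good on its subset as an unknown reference predictor. We construct an aggregator whose risk is within a factor $1+O(k^{-1/3}\log^{5/3}k)$ of the risk of the reference, for every number of labels and every distribution. We also prove that no aggregator guarantees a factor below $1+k^{-1/3}e^{-O(\sqrt{\log k})}$. In particular, Bayes-optimal rankings of subsets of size $\tilde O(\varepsilon^{-3})$ can be combined into a prediction within a factor $1+\varepsilon$ of the Bayes risk. For this special case, our lower bound on the subset size is only $\Omega(1/\varepsilon)$.

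**Keywords:** Label ranking · Learning reductions · Rank aggregation · Kendall's tau

## 1 Introduction

A label ranker maps each instance to a total order of $m$ labels. Decomposition methods train predictors for small label subsets and merge their outputs. The method LR2MC of Brinker and Hüllermeier [6] does this for subsets of size $k$. Their paper asks whether solutions of subproblems can be combined into an optimal solution of the whole problem, and how $k$ should be chosen.

For Kendall's tau, exact pairwise *probabilities* determine an optimal prediction [9]. The power of $k$-wise probabilities has also been studied in voting theory [8]. LR2MC, however, receives *decisions*, and less is known about these. Its Kendall loss is bounded in [6] by the multiclass error times $2m(m-1)/(k(k-1))$. For pairwise decisions, Ailon and Mohri [2] show that randomized QuickSort loses a factor of at most 2. To our knowledge, no aggregation of subset rankings was known to have a factor that tends to 1 as $k$ grows, uniformly in $m$.

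This paper shows that such an aggregation exists, and that the best factor is $1+k^{-1/3+o(1)}$ for local predictors that are competitive with a common reference. The upper bound follows from an error bound that holds for arbitrary local predictions and every true ranking. It uses subsets of mixed sizes, a possibility raised in [6], with weights chosen by the aggregator. The lower bound holds for every aggregator.

Several ideas come from earlier work. Packings of triangles certify the cost of a ranking in [1]. Splitting a ranking recursively until the pieces are dense is due to Kenyon-Mathieu and Schudy [10]. Our use of duality resembles metarounding [7]. Subsampling of dense constraint problems was studied in [3] and recently sharpened in [4,5]. We need a version for rankings with relative error, which we prove using square-root chaining in the manner of [14]. The lower bound uses McGarvey's construction [11] and an orthogonal test function in the style of Roth [13].

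Section 2 fixes notation, and Sect. 3 describes the reduction. Section 4 proves the upper and lower bounds. Section 5 deals with running time, and Sect. 6 lists open problems.

## 2 Label Ranking

Let $\mathcal L$ be a set of $m$ labels. We write $\pi^{(L)}$ for the restriction of a ranking $\pi$ to $L\subseteq\mathcal L$. Kendall's distance $d(\sigma,\pi)$ is the number of pairs on which $\sigma$ and $\pi$ disagree. Throughout, we fix an instance and let $P$ be the conditional distribution of its ranking $\pi$.

The *risk* of a random ranking $\sigma$ of $L$, drawn independently of $\pi$, is $R_P(\sigma)=\mathbb E\,d(\sigma,\pi^{(L)})$. Its minimum is $\operatorname{opt}_P(L)$, and $\operatorname{opt}_P(\mathcal L)$ is the Bayes risk. If $p_{ij}$ is the probability that $i$ precedes $j$ in $\pi$, then
$$R_P(\sigma)=\mathbb E\sum_{i\text{ precedes }j\text{ in }\sigma}p_{ji}.$$
We use this formula to define $R_p$ and $\operatorname{opt}_p$ for every $p$ in the polytope
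$$\mathcal T=\{p\ge0:\ p_{ij}+p_{ji}=1,\ \ p_{ij}\le p_{il}+p_{lj}\ \text{ for distinct } i,j,l\},$$
which contains the pairwise marginals of all distributions.

The *margin* of $(i,j)$ is $p_{ij}-p_{ji}$. A pair with margin $t\ge0$ costs $(1-t)/2$, plus $t$ if $j$ is placed first. Given weighted arcs between labels, the *violation* of a ranking is the total weight of the arcs pointing backwards. We need two standard facts.

- **(F1)** For disjoint sets $X,Y$, mix the rankings $(X,Y,\text{rest})$ and $(\text{rest}^{\rm rev},X^{\rm rev},Y^{\rm rev})$ equally. This gives margin 1 on $X\times Y$ and margin 0 on all other pairs [11]. Hence every nonnegative combination of such patterns with total coefficient at most 1 is the margin matrix of a distribution.
- **(F2)** A class of *twins* consists of labels with identical arcs to all other labels and no arcs among themselves. Moving all twins next to the best-placed one does not increase the violation. Several disjoint classes can thus be made consecutive, one after another.

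The letter $C$ denotes absolute constants, which may change from line to line.

## 3 Reduction to Rankings of Subsets

### 3.1 Decomposition

Every subset $L$ with $2\le|L|\le k$ defines a multiclass problem whose classes are the rankings of $L$. We take $d$ as its misclassification cost. A *table* $f=(f_L)$ contains one prediction for each subset. A prediction may be randomized, in which case the table contains its distribution.

A *cover* assigns weights $W(L)\ge0$ to these subsets such that $\sum_{L\ni i,j}W(L)=1$ for every pair $\{i,j\}$. For every cover and all rankings $\rho,\pi$,
$$\sum_L W(L)\,d(\rho^{(L)},\pi^{(L)})=d(\rho,\pi).\tag{1}$$

### 3.2 Aggregation

An *aggregator* maps a table to a random ranking $\hat\sigma$ of $\mathcal L$. It has no other information about $P$.

A table is *competitive* with a random reference ranking $\rho$ under $P$ if $R_P(f_L)\le R_P(\rho^{(L)})$ for all $L$. For example, a table of Bayes-optimal local rankings is competitive with every reference.

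Let $c_k$ be the infimum of all $c$ such that, for every $m$, some aggregator satisfies
$$R_P(\hat\sigma)\le c\,R_P(\rho)$$
whenever its input is competitive with $\rho$ under $P$.

### 3.3 Discussion

Uniform weights on the $k$-subsets, as in LR2MC, cannot give a factor close to 1 when $m\gg k$. Arrange $m/3$ triples in a fixed order, and let each triple appear in a uniformly random cyclic rotation. The Bayes risk is $4/3$ per triple. The uniformly weighted local optima add up to only $1+\frac{k-2}{3(m-2)}$ per triple.

The exponent $1/3$ has a simple interpretation. Suppose that conflicts occur within short windows of the ranking. A subset can span $\ell$ windows with $k/\ell$ labels from each. It then misses conflicts that extend over more than $\ell$ windows, at a relative cost of $1/\ell$. Its optimum also overfits the selected labels, at a relative cost of $\sqrt{\ell/k}$. These costs balance at $\ell=k^{1/3}$.

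## 4 Theoretical Analysis

We assume $k\ge k_0$ for a sufficiently large absolute constant $k_0$, and put $\delta_k=Ck^{-1/3}\ln^{5/3}k$.

**Theorem 1 (Error bound).** *For every $m$ and every table $f$, there are a random ranking $\hat\sigma$ and a cover $W$, both depending only on $f$, such that for all rankings $\pi$,*
$$\mathbb E\,d(\hat\sigma,\pi)\le(1+\delta_k)\sum_LW(L)\,\mathbb E\,d(f_L,\pi^{(L)}).\tag{2}$$

**Theorem 2 (Lower bound).** *For some $m=k^{O(1)}$, there are a randomized table $f$ and finitely many pairs $(P_z,\rho_z)$ with the following properties. The table is competitive with $\rho_z$ under $P_z$ for every $z$. Yet every random ranking $\sigma$ satisfies, for some $z$,*
$$R_{P_z}(\sigma)\ge\bigl(1+k^{-1/3}e^{-C\sqrt{\ln k}}\bigr)R_{P_z}(\rho_z)>0 .$$

**Corollary 1 (Optimal factor).** *We have $c_k=1+k^{-1/3+o(1)}$. Moreover, the aggregator of Theorem 1 satisfies, for every table and every $P$,*
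$$R_P(\hat\sigma)\le(1+\delta_k)\Bigl(\operatorname{opt}_P(\mathcal L)+\sum_LW(L)\bigl(R_P(f_L)-\operatorname{opt}_P(L)\bigr)\Bigr).$$

*Proof.* Average (2) over $\pi\sim P$. For a competitive table, (1) gives $c_k\le1+\delta_k$, and Theorem 2 gives the lower bound. Applying (1) to a Bayes-optimal $\rho$ shows that $\sum_LW(L)\operatorname{opt}_P(L)\le\operatorname{opt}_P(\mathcal L)$, which proves the second claim. ∎

Thus Bayes-optimal local predictions yield risk at most $(1+\varepsilon)\operatorname{opt}_P(\mathcal L)$ with $k=\tilde O(\varepsilon^{-3})$, whatever the number of labels.

### 4.1 Random Subsets

For a set $V$ and a subset $S$, let $\mu$ and $\mu_S$ denote the uniform averages over $V$ and $S$.

**Lemma 1 (Uniform deviation).** *Let $|V|=n\ge2$, $|A|\le n$, $|\Omega|\le n^2$, and $c:V\times A\times\Omega\to[0,1]$. For a distribution $\nu$ on $\Omega$, put $h_\nu(i)=\min_{a\in A}\mathbb E_{\omega\sim\nu}\,c(i,a,\omega)$. Let $S$ be a uniform subset of $V$ of size $s\ge n/2$. With probability at least $1-1/n$, all $\nu$ satisfy*
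$$\mu(h_\nu)-\mu_S(h_\nu)\le C\ln^2n\,\sqrt{\mu(h_\nu)/n}.$$

*Proof.* Put $b=\ln(4n^2)$ and $\epsilon_j=\sqrt{b/2^j}$. Fix $\nu$, and write $h=h_\nu$ and $g=\sqrt h$.

An average $\hat F$ of $t$ independent $[0,1]$-valued variables with mean $F$ satisfies $\Pr(|\sqrt{\hat F}-\sqrt F|>\epsilon)\le2e^{-t\epsilon^2}$. This follows from Chernoff's bound and $\mathrm{KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$. By a union bound, there are $2^j$ elements of $\Omega$ whose empirical averages $\hat F_j(i,a)$ achieve accuracy $\epsilon_j$, in this sense, for all $(i,a)$. Define
$$g_j(i)=\Bigl(\min_a\sqrt{\hat F_j(i,a)}-\epsilon_j\Bigr)_+ .$$
Then $g_0=0$ and $g-2\epsilon_j\le g_j\le g$. The increment $u_j=g_j^2-g_{j-1}^2$ therefore satisfies $|u_j|\le4\epsilon_{j-1}g$. As $\nu$ varies, $u_j$ ranges over at most $n^{3\cdot2^j}$ functions, none of which depends on $S$.

Now include each element of $V$ independently with probability $s/n$. The resulting set has size $s$ with probability at least $1/(n+1)$. Hoeffding's inequality and conditioning give, for every fixed $u$,
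$$\Pr\Bigl(\mu(u)-\mu_S(u)>2t\sqrt{\mu(u^2)/n}\Bigr)\le(n+1)e^{-2t^2}.$$
Apply this with $t^2=3\cdot2^j\ln n$ to every possible $u_j$, for all $j\ge1$. The total failure probability is at most $(n+1)\sum_{j\ge1}n^{-3\cdot2^j}\le1/n$.

Outside this event, each increment contributes at most $8\sqrt{6b\ln n}\,\sqrt{\mu(h)/n}$. Stop at $J=\lceil\log_2n\rceil$. The remainder $h-g_J^2$ lies between 0 and $4\epsilon_Jg$, so it contributes at most $4\sqrt{b\,\mu(h)/n}$. ∎

**Lemma 2 (Subsampling).** *Let $p\in\mathcal T$ and $0<\eta\le1$. If $L$ is a uniform $k$-subset of a label set $I$, then*
$$\mathbb E\,\frac{\operatorname{opt}_p(L)}{\binom k2}\ge(1-\eta)\frac{\operatorname{opt}_p(I)}{\binom{|I|}2}-\frac{C\ln^4k}{\eta k}.$$

*Proof.* Put $v(V)=2\operatorname{opt}_p(V)/|V|^2$. We first compare a set $V$ of size $n$ with a uniform subset $S$ of size $s\ge n/2$.

Let $A=[n]$ be a set of positions, and let $\Omega=V\times A$. Define a symmetric function on $\Omega\times\Omega$ by
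$$c((i,a),(j,a'))=\begin{cases}0&i=j,\\ p_{ji}&i\ne j,\ a<a',\\ p_{ij}&i\ne j,\ a>a',\\ 1/2&i\ne j,\ a=a'.\end{cases}$$
Let $B$ be the associated bilinear form on measures. Call a distribution $\kappa$ on $\Omega$ *feasible* if its first marginal is uniform on $V$. Drawing positions independently according to $\kappa$ and breaking ties at random shows that $B(\kappa,\kappa)\ge v(V)$.

Let $\lambda$ be uniform on the label–position pairs of an optimal ranking of $S$, so that $B(\lambda,\lambda)=v(S)$. Fix $\theta\in(0,1/2)$ and put $\beta=1-\theta$. Choose a feasible $\kappa$ minimizing $2B(\kappa,\lambda)+\beta B(\kappa,\kappa)$, and let $\nu=(\lambda+\beta\kappa)/(1+\beta)$.

By first-order optimality, $\kappa$ minimizes $B(\cdot,\nu)$ among feasible distributions. Hence $B(\kappa,\nu)=\mu(h_\nu)$, while $B(\lambda,\nu)\ge\mu_S(h_\nu)$.

On the event of Lemma 1, the AM–GM inequality gives $\beta\mu(h_\nu)\le\mu_S(h_\nu)+\Delta$, where $\Delta=C\ln^4n/(\theta n)$. Multiplying by $1+\beta$, we obtain
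$$\beta B(\kappa,\lambda)+\beta^2B(\kappa,\kappa)\le B(\lambda,\lambda)+\beta B(\lambda,\kappa)+2\Delta .$$
The mixed terms cancel. Including the failure probability $1/n$ yields
$$\mathbb E\,v(S)\ge(1-2\theta)\,v(V)-C\ln^4n/(\theta n).$$

Apply this to a chain of nested random subsets of sizes $n_j=\min(2^jk,|I|)$. Use $\theta_j=\eta2^{-j/2}/5$ for the step from $n_j$ to $n_{j-1}$. Then $\sum_{j\ge1}2\theta_j\le\eta$, and the additive errors sum to $O(\ln^4k/(\eta k))$. Changing the normalization from $|V|^2/2$ to $\binom{|V|}2$ costs at most $1/k$. ∎

### 4.2 Cutting an Optimal Ranking

Fix $p\in\mathcal T$ and number the labels along an optimal ranking. For $i<j$, put
$$b_{ij}=b_{ji}=p_{ji},\qquad e_{ij}=(2b_{ij}-1)_+ .$$
The *excess* $e_{ij}$ equals $b_{ij}-\operatorname{opt}_p(\{i,j\})$. For an interval $I$ of labels, let $K(I)$ be the sum of $b_{ij}$ over its pairs. Reordering $I$ affects no other pair, so $K(I)=\operatorname{opt}_p(I)$.

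**Lemma 3 (Cheap cuts).** *An interval $I$ with $n\ge2$ labels and $K=K(I)$ can be split into two intervals of at least $n/4$ labels each, such that the separated pairs have total excess at most $C(K/n)^2\ln(n^2/K)$. This bound is read as 0 if $K=0$.*

*Proof.* Assume $K>0$. Define the *load* $a_i=\sum_{l\in I\setminus\{i\}}b_{il}$, whose mean is $\bar a=2K/n$. Consider $i<j$ in $I$, and put $s=j-i$.

Summing $b_{ij}\le b_{il}+b_{lj}$ over $i<l<j$ gives $(s+1)b_{ij}\le a_i+a_j$. Therefore
$$e_{ij}>0\ \Longrightarrow\ \max(a_i,a_j)\ge s/4.\tag{3}$$
Moving $i$ directly behind $j$ cannot lower the risk, so $\sum_{i<l\le j}(2b_{il}-1)\le0$. The triangle inequality, with $b_{jj}=0$, now gives $s(2b_{ij}-1)\le2a_j$. Moving $j$ instead gives the same bound with $a_i$. Hence
$$e_{ij}\le2\min(a_i,a_j)/s.\tag{4}$$

Call a cut *bad* if, for some integer $t\ge1$, the labels of $I$ within $t$ places of it have total load greater than $48t\bar a$. By Vitali's covering lemma, there are disjoint such windows whose threefold dilations cover all bad cuts. Their radii sum to less than $n/48$, and a dilated window of radius $3t$ contains at most $7t$ cuts. So fewer than $n/6$ cuts are bad. At least $n/3$ cuts leave $n/4$ labels on each side, and we choose one that is not bad.

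For $t=2,4,8,\dots$, consider the separated pairs with $t/2\le s<t$. There are at most $t^2$ of them, and their endpoints lie within $t$ places of the cut. By (3), each pair with positive excess has an endpoint of load at least $t/8$. The window contains at most $384\bar a$ such labels. By (4), the pairs containing any one of them have total excess at most $(4/t)\cdot48t\bar a$.

Scale $t$ thus contributes at most $\min(t^2,C\bar a^2)$. Summing over $t\le2n$ proves the lemma. ∎

**Proposition 1 (Local optima account for the global optimum).** *Every $p\in\mathcal T$ has a cover $W$ with*
$$\operatorname{opt}_p(\mathcal L)\le(1+\delta_k)\sum_LW(L)\operatorname{opt}_p(L).$$

*Proof.* Put $\gamma=(\ln^2k/k)^{1/3}$ and $\eta=\gamma\ln k$. Starting from $\mathcal L$, split an interval $I$ by Lemma 3 whenever $|I|>k$ and $K(I)<\gamma|I|^2$. Call the final intervals *leaves*.

Let $\Psi(I)=K(I)^{3/2}/|I|$. The function $\sqrt x\ln(1/x)$ increases on $(0,e^{-2})$. So the excess separated when $I$ is split is at most $C\sqrt\gamma\ln(1/\gamma)\,\Psi(I)$.

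Suppose that $I$ is split into $I_1$ and $I_2$, and put $X(I)=K(I)-K(I_1)-K(I_2)$. Since $|I_1|^2+|I_2|^2\le\frac58|I|^2$, Hölder's inequality gives
$$\bigl(K(I_1)+K(I_2)\bigr)^{3/2}\le\sqrt{5/8}\,|I|\,\bigl(\Psi(I_1)+\Psi(I_2)\bigr).$$
Using $K^{3/2}\le(K-X)^{3/2}+\frac32X\sqrt K$, we obtain
$$\Psi(I)\le\tfrac45\bigl(\Psi(I_1)+\Psi(I_2)\bigr)+\tfrac32\sqrt\gamma\,X(I).$$
A leaf $J$ produced by a split has $K(J)\le16\gamma|J|^2$, and hence $\Psi(J)\le4\sqrt\gamma\,K(J)$. The values $X(I)$ of the split intervals and the values $K(J)$ of the leaves sum to $\operatorname{opt}_p(\mathcal L)$. Summing the last display therefore gives
$$\sum_{I\text{ split}}\Psi(I)\le16\sqrt\gamma\,\operatorname{opt}_p(\mathcal L).$$
Consequently, pairs in different leaves have total excess at most $C\eta\operatorname{opt}_p(\mathcal L)$.

Define the cover as follows.

- A pair in different leaves receives weight 1. It contributes $b_{ij}-e_{ij}$.
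- A leaf $J$ with $2\le|J|\le k$ receives weight 1. It contributes $K(J)$.
- In a leaf $J$ with $n>k$ labels, each $k$-subset receives weight $1/\binom{n-2}{k-2}$.

In the last case $K(J)\ge\gamma n^2$. By Lemma 2, these subsets contribute at least
$$(1-\eta)K(J)-\frac{Cn^2\ln^4k}{\eta k}\ge\Bigl(1-\eta-\frac{C\ln^4k}{\eta\gamma k}\Bigr)K(J).$$
Since $\ln^4k/(\eta\gamma k)=\eta$, the total is at least $(1-C\eta)\operatorname{opt}_p(\mathcal L)$. ∎

### 4.3 The Aggregator

*Proof of Theorem 1.* Fix the table $f$. Consider the zero-sum game in which one player chooses a distribution of $\sigma$ and a cover $W$, the other chooses $p\in\mathcal T$, and the first player pays
$$R_p(\sigma)-(1+\delta_k)\sum_LW(L)R_p(f_L).$$
Both strategy sets are polytopes, and the payoff is affine in each player's strategy.

Against any $p$, the first player can choose an optimal ranking and the cover of Proposition 1. Since $R_p(f_L)\ge\operatorname{opt}_p(L)$, the payoff is then nonpositive. By the minimax theorem, a single strategy $(\hat\sigma,W)$ has nonpositive payoff against all $p\in\mathcal T$. Taking $p$ to be the matrix of a single ranking $\pi$ gives (2). ∎

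### 4.4 A Ring with an Unknown Missing Link

We first build the hard example from binary variables, called *spins*. The spins form a ring of links that cannot all be satisfied. One link is missing, and the aggregator would like to know which. Each local predictor can hide this information, because overfitting its subset pays for breaking the wrong link.

Set
$$D=2\lceil\sqrt{\ln k}\rceil+2,\quad q=\lceil e^{2\sqrt{\ln k}}\rceil,\quad M=q^{D-1},$$
$$\kappa=e^{-D}D^{-3/2},\quad \ell=\lceil(128k/\kappa^2)^{1/3}\rceil .$$
Then $\ell=k^{1/3}e^{O(\sqrt{\ln k})}$, $8\le\ell\le k$, and $\sqrt{M/q}\ge k^2$.

Let $S$ be a sum of $D$ independent uniform signs, and put $\tau=\Pr(S=0)\ge1/(D+1)$. Since $D$ is even,
$$\mathbb E|S+\psi|=\mathbb E|S|+\tau|\psi|\qquad\text{for }|\psi|\le1 .$$

Let $U=\{u\in\mathbb Z_q^D:\sum_au_a=0\}$. It has $M$ elements, and any two differ in at least two coordinates. Choose signs $t_{u,a}$ for $u\in U$ and $a\in[D]$. For $\vartheta\in\{\pm1\}^{[D]\times\mathbb Z_q}$, write
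$$X_{u,a}=t_{u,a}\vartheta_{a,u_a},\qquad S_u=\sum_aX_{u,a},\qquad y_u=\operatorname{sign}(1+S_u).$$
We can choose the signs so that, for all $\vartheta$ and all $\psi\in\{\pm\frac1{2\ell},\pm(1-\frac1{2\ell})\}$,
$$\sum_{u\in U}|S_u+\psi|\le M\bigl(\mathbb E|S|+\tau|\psi|\bigr)+(D+1)\sqrt{MqD}.\tag{5}$$
Indeed, for random signs, Hoeffding's inequality bounds each failure probability by $e^{-2qD}$, and there are $4\cdot2^{qD}$ conditions.

For uniform $\vartheta$, we have $\mathbb Ey_u=\tau$ and $\mathbb E[y_uS_u]=\mathbb E|S|$. The next lemma shows that every subset of $U$ can be overfitted.

**Lemma 4 (Overfitting).** *Let $U'\subseteq U$ have $n$ elements. Put $Y=\sum_{u\in U'}y_u$ and $Z=\sum_{u\in U'}\sum_a n_{u,a}\,y_uX_{u,a}$, with arbitrary real coefficients $n_{u,a}$. There is a distribution of $\vartheta$ under which $Z$ has the same mean as under the uniform distribution, and $Y$ has mean at least $\tau n+\kappa\sqrt n$.*

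*Proof.* Assume $n\ge1$. Expectations and norms refer to uniform $\vartheta$. We use a density $1+g$ with $|g|\le1$ and $\mathbb Eg=\mathbb E[gZ]=0$. By linear programming duality, the largest possible value of $\mathbb E[gY]$ is $\min_{\alpha,\beta}\|Y-\alpha-\beta Z\|_1$.

Fix $G=Y-\alpha-\beta Z$, a polynomial of degree at most $D$. Let $\chi_u=\prod_aX_{u,a}$ and $T_u=\chi_uS_u$. This is a sum of $D$ distinct signed monomials of degree $D-1$.

Different elements of $U$ share at most $D-2$ variables. Hence $T_u$ is orthogonal to constants and to every function of the variables of any $u'\ne u$.

Next, $S_uy_u=|S_u|$. So $\mathbb E[T_uy_uX_{u,a}]=0$, because the integrand is odd. Taking second differences in the binomial sum gives
$$\mathbb E[T_uy_u]=2^{-D}\sum_j(-1)^j\binom Dj|D-2j|=(-1)^{D/2-1}\,2^{2-D}\binom{D-2}{D/2-1},$$
which has absolute value at least $1/D$.

For $T=\sum_{u\in U'}T_u$, it follows that $|\mathbb E[TG]|\ge n/D$ and $\|T\|_2=\sqrt{nD}$. Thus $\|G\|_2\ge\sqrt n\,D^{-3/2}$. Finally, every polynomial $G$ of degree at most $D$ in independent uniform signs satisfies $\|G\|_2\le e^D\|G\|_1$ [12, Theorem 9.22]. ∎

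**The spin system.** Each *cell* $w\in\mathbb Z_\ell$ contains:

- a set $B_w$, with one spin for every $u\in U$;
- a class $\Phi_w$ of $M$ spins;
- classes $\Theta_{w,a,j}$ of $M$ spins each, for $a\in[D]$ and $j\in\mathbb Z_q$.

Fix signs $s_w$ with $\prod_ws_w=-1$. Spin $u\in B_w$ has coupling $t_{u,a}$ to every spin of $\Theta_{w,a,u_a}$, coupling $1/2$ to every spin of $\Phi_w$, and coupling $s_w/2$ to every spin of $\Phi_{w+1}$. The couplings between $B_w$ and $\Phi_{w+1}$ form *link* $w$.

For couplings $J$ and a sign assignment $x$, put $H_J(x)=\sum_{\{u,v\}}J_{uv}x_ux_v$. Let $H_J^L$ be the part of this sum within a set $L$. Write $J_z$ for the system with link $z$ deleted, and $\bar J$ for the average of the $J_z$. In $\bar J$, every link is multiplied by $1-1/\ell$.

**Random assignments.** An assignment *with a break at* $z$ is generated as follows. Choose uniformly one of the two vectors $\varphi\in\{\pm1\}^{\ell}$ for which $s_w\varphi_w\varphi_{w+1}=-1$ holds exactly at $w=z$. Independently draw a vector $\vartheta^w$ for each cell. Give the spins of $\Phi_w$ the value $\varphi_w$, those of $\Theta_{w,a,j}$ the value $\varphi_w\vartheta^w_{a,j}$, and spin $u\in B_w$ the value $\varphi_wy_u(\vartheta^w)$.

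Such an assignment has the same distribution as its negative. Let $x^z$ be the assignment with a break at $z$ and uniform vectors $\vartheta^w$.

**Lemma 5 (Hiding the missing link).**

*(a) We have $\mathbb EH_{J_z}(x^z)\ge\max_xH_{\bar J}(x)+\tau M^2/2$ for every $z$.*

*(b) For every set $L$ of at most $k$ spins, there is a random assignment $x^L$, distributed like its negative, such that $\mathbb EH^L_{J_z}(x^L)\ge\mathbb EH^L_{J_z}(x^z)$ for all $z$ simultaneously.*

*Proof.* For any $L$, let $n_w=|L\cap B_w|$ and $F_w=|L\cap\Phi_w|$. Define $Y_w$ and $Z_w$ as in Lemma 4, with $U'=L\cap B_w$ and $n_{u,a}=|L\cap\Theta_{w,a,u_a}|$. For an assignment of the form just described,
$$H^L_{J_z}=\sum_w\Bigl(Z_w+\tfrac12Y_wF_w\Bigr)+\tfrac12\sum_{w\ne z}s_w\varphi_w\varphi_{w+1}Y_wF_{w+1}.\tag{6}$$

(a) Taking $L$ to be the set of all spins gives
$$\mathbb EH_{J_z}(x^z)=M^2\bigl(\ell\,\mathbb E|S|+\tau(\ell-\tfrac12)\bigr).$$
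To bound $H_{\bar J}$, first maximize over the spins in the sets $B_w$. The result is a convex function of the average spins of the classes. We may therefore assume that each class is constant, with value $\varphi_w$ on $\Phi_w$.

Cell $w$ then contributes $M\sum_u|S_u+\psi_w|$, where $\psi_w=\frac12\varphi_w+\frac12(1-\frac1\ell)s_w\varphi_{w+1}$. At least one link has $s_w\varphi_w\varphi_{w+1}=-1$, so $\sum_w|\psi_w|\le\ell-\frac32+\frac1\ell$. By (5), the gap in (a) is at least
$$\tau M^2(1-1/\ell)-\ell M(D+1)\sqrt{MqD}\ge\tau M^2/2 .$$
The last inequality uses $\ell\le k$, $\sqrt{M/q}\ge k^2$ and $k\ge k_0$.

(b) Choose $w_0$ minimizing $n_wF_{w+1}$, and call the minimum $N$. Let $x^L$ have its break at $w_0$, and draw each $\vartheta^w$ from the distribution given by Lemma 4. By (6) and $|Y_w|\le n_w$,
$$\mathbb EH^L_{J_z}(x^L)-\mathbb EH^L_{J_z}(x^z)\ge\frac\kappa2\sum_{w\notin\{z,w_0\}}\sqrt{n_w}\,F_{w+1}-N .$$
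At least $\ell/2-2\ge\ell/4$ cells in this sum have $n_w\le2k/\ell$. Each of them satisfies $\sqrt{n_w}F_{w+1}\ge N\sqrt{\ell/(2k)}$. The right-hand side is thus at least $N\bigl(\kappa\sqrt{\ell^3/(128k)}-1\bigr)\ge0$. ∎

### 4.5 From Spins to Rankings

**Lemma 6 (Embedding).** *There are a set $\mathcal L$ of $O(\ell qDM)$ labels containing the spins, a map $x\mapsto\sigma_x$ from assignments to rankings, and a number $\xi\ge1/(Cq^2D^3)$ with the following property. For every system $J$ obtained by multiplying the links by factors in $[0,1]$, there is a distribution $P_J$, with pairwise marginals affine in $J$, such that:*

*(a) $R_{P_J}(\sigma_x^{(L)})+\xi H_J^L(x)$ is affine in $x$ for every $L\subseteq\mathcal L$, and constant for $L=\mathcal L$;*

*(b) some $\sigma_x$ is Bayes-optimal;*

*(c) $0<R_{P_J}(\sigma_x)\le C\ell(qDM)^2$ for all $x$.*

*Proof.* **Layers.** Group $\Phi_w$ together with all classes $\Theta_{w,a,j}$ of its cell. These groups alternate with the sets $B_w$ on a cycle of length $2\ell$. Define the *layer* of a spin as the distance of its group from a fixed group on this cycle.

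Couplings join only consecutive layers, and each layer has at most $2(qD+1)M$ spins. Every spin $v$ satisfies $\sum_u|J_{uv}|\le(D+1)M$.

Add *anchor* classes $A_0,\dots,A_{\ell+3}$ of $M$ labels each. In $\sigma_x$, the anchor classes appear as consecutive blocks in this order. A spin $v$ of layer $t$ is placed between $A_t$ and $A_{t+1}$ if $x_v=-1$, and between $A_{t+2}$ and $A_{t+3}$ if $x_v=1$. Remaining ties are broken by a fixed order.

**Arcs.** Put $\Lambda=6(D+1)$ and $\Lambda'=12\Lambda(qD+1)$. For $v$ in layer $t$, define
$$g_v=\frac1M\Bigl(\sum_{u\text{ in layer }t-1}J_{uv}-\sum_{u\text{ in layer }t+1}J_{uv}\Bigr),\qquad|g_v|\le D+1.$$
Introduce the following arcs. An arc involving a class stands for one arc for each of its members.

- $A_t\to A_{t+1}$ has weight $\Lambda'$.
- For $v$ in layer $t$, the arcs $A_t\to v$, $\ v\to A_{t+1}$, $\ A_{t+2}\to v$ and $v\to A_{t+3}$ have weights $\Lambda$, $\ \Lambda+g_v$, $\ \Lambda-g_v$ and $\Lambda$, respectively.
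- For $u$ in layer $t$ and $v$ in layer $t+1$, the arc $u\to v$ has weight $4J_{uv}$. A negative weight denotes the reversed arc.

In $\sigma_x$, the anchor arcs of $v$ contribute violation $M(\Lambda+g_vx_v)$. For a coupled pair as above, $v$ precedes $u$ exactly when $x_u=1$ and $x_v=-1$. Its violation is therefore
$$\text{const}+J_{uv}(x_u-x_v)-J_{uv}x_ux_v .$$
Hence the violation of $\sigma_x^{(L)}$ is an affine function of $x$ minus $H_J^L(x)$. For $L=\mathcal L$, the linear terms cancel by the choice of $g_v$.

**Some $\sigma_x$ minimizes the violation.** Take any ranking, and make each anchor class consecutive by (F2). Call a spin $v$ of layer $t$ *regular* if $A_t,\dots,A_{t+3}$ are in the correct order and $v$ lies in one of its two permitted gaps. This defines $x_v$ for regular spins. Choose the other values arbitrarily.

We compare the ranking with $\sigma_x$. The anchor arcs of regular spins, and the arcs between two regular spins, contribute equally to both. There are two kinds of irregular spin.

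Suppose first that the four anchor classes of $v$ are in order, but $v$ is misplaced. Its anchor arcs cost at least $M(2\Lambda-D-1)$, compared with at most $M(\Lambda+D+1)$ in $\sigma_x$. The difference $4(D+1)M$ is at least the total weight of its coupling arcs.

Suppose next that its anchor classes are out of order. All arcs of $v$ cost at most $11(D+1)M\le2\Lambda M$ in $\sigma_x$. Charge this amount to a reversed pair $A_s,A_{s+1}$ among its four classes. Such a pair is charged by at most three layers, for a total of at most $12\Lambda(qD+1)M^2=\Lambda'M^2$. This equals the violation of the reversed pair itself. Thus $\sigma_x$ is at least as good as the given ranking.

**The distribution.** Give level $t$ to $A_t$ and to layer $t$. Let *zone* $i$ consist of levels $3i$, $3i+1$ and $3i+2$. Arcs join labels in equal or adjacent zones. Labels at zone distance at least 2 appear in zone order in every $\sigma_x$. Write $\omega$ for the antisymmetric matrix of arc weights.

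Draw $r\in\{0,1,2,3\}$ uniformly. Form *blocks* of zones with the same value of $\lfloor(i+r)/4\rfloor$, and list the blocks in increasing order. Rank each block as follows.

- With probability $1/3$, list its zones in decreasing order and shuffle each zone uniformly.
- With probability $2/3$, use a distribution with margins $\frac32\xi\omega$ within zones, $2\xi\omega$ between adjacent zones, and 0 elsewhere.

To see that the latter distribution exists, note that every arc has an endpoint in a class of twins of type $A$, $\Phi$ or $\Theta$. Order these classes, and assign each arc to the first class containing one of its endpoints. Decompose the margins assigned to a class into their level sets. This writes them as a combination of the patterns in (F1), with total coefficient at most $4\xi\Lambda'$. A block has at most $12(2qD+3)$ classes, so $\xi=1/(48\Lambda'(2qD+3))$ suffices.

The resulting distribution $P_J$ has margins $\xi\omega$ within zones. From one zone to the next, its margins are
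$$\tfrac14+\tfrac34\bigl(-\tfrac13+\tfrac23\cdot2\xi\omega\bigr)=\xi\omega .$$
At zone distances 2, 3 and at least 4, the forward margins are $1/3$, $2/3$ and 1. All margins are affine in $J$.

The risk is therefore a constant, plus $\xi$ times the violation, plus a nonnegative term for distant pairs that vanishes on every $\sigma_x$. This proves (a) and (b). For (c), only the $O(\ell(qDM)^2)$ pairs at zone distance at most 3 have nonzero cost, and each pair of twins costs $1/2$. ∎

*Proof of Theorem 2.* Put $P_z=P_{J_z}$ and $\rho_z=\sigma_{x^z}$. Let $f_L$ be the restriction of $\sigma_{x^L}$ to $L$, where $x^L$ is obtained by applying Lemma 5(b) to the spins in $L$. This table does not depend on $z$.

All spins have mean zero under both $x^L$ and $x^z$. Lemmas 5(b) and 6(a) thus give $R_{P_z}(f_L)\le R_{P_z}(\rho_z^{(L)})$ for all $L$ and $z$.

The average of the $P_z$ has the pairwise marginals of $\bar P=P_{\bar J}$. By Lemma 6(a), there are constants $K_z$ with $R_{P_z}(\sigma_x)=K_z-\xi H_{J_z}(x)$. By Lemmas 6(b) and 5(a), every random ranking $\sigma$ satisfies
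$$\frac1\ell\sum_zR_{P_z}(\sigma)\ge\operatorname{opt}_{\bar P}(\mathcal L)=\frac1\ell\sum_zK_z-\xi\max_xH_{\bar J}(x)\ge\frac1\ell\sum_zR_{P_z}(\rho_z)+\frac{\xi\tau M^2}2.\tag{7}$$
Hence $\sigma$ is worse than $\rho_z$ by at least $\xi\tau M^2/2$ for some $z$. By Lemma 6(c), the relative difference is at least
$$\frac1{C\ell q^4D^6}=k^{-1/3}e^{-O(\sqrt{\ln k})}.$$
Finally, $m=O(\ell qDM)=k^{O(1)}$. ∎

**Corollary 2 (Deterministic predictions).** *The exponent $1/3$ in inequality (2) is optimal even if only deterministic tables are allowed.*

*Proof.* In the construction above, $\operatorname{opt}_{\bar P}(L)\le R_{\bar P}(f_L)\le\frac1\ell\sum_zR_{P_z}(\rho_z^{(L)})$. By (1), every cover satisfies
$$\sum_LW(L)\operatorname{opt}_{\bar P}(L)\le\frac1\ell\sum_zR_{P_z}(\rho_z).$$
Apply an inequality of the form (2) to a deterministic table of Bayes-optimal rankings for $\bar P$, and average over $\pi\sim\bar P$. By (7), its factor must be at least that of Theorem 2. ∎

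The local predictors in Theorem 2 are competitive, but they need not be Bayes-optimal. If the aggregator is promised exact optimality, we can prove only a weaker bound.

**Proposition 2 (Bayes-optimal predictions).** *For every $k\ge2$, there are two distributions on $6k+1$ labels and a table that is Bayes-optimal for both. Every random ranking has risk at least $1+1/(40k)$ times the Bayes risk under one of them.*

*Proof.* Take classes $X,Y,Z$ of sizes $2k$, $2k$ and $2k+1$. By (F1), we can realize margins $(1+t)/4$ on $X\times Y$, $1/4$ on $Y\times Z$ and $Z\times X$, and 0 within classes, for $0\le t\le1/k$. By (F2), a subset with class sizes $x,y,z$ has minimum violation
$$\tfrac14\min\{(1+t)xy,\ yz,\ zx\}.$$
If $x+y+z\le k$, every strict inequality between these three terms at $t=0$ persists at $t=1/k$. So the distributions for $t=0$ and $t=1/k$ have a common Bayes-optimal table.

On the full label set, their minimum violations are $k^2$ and $k^2+k/2$. Their equal mixture, which has $t=1/(2k)$, has minimum violation $k^2+k/2$. Every random ranking therefore has average regret at least $k/4$. Both Bayes risks are at most $\frac12\binom{6k+1}2\le10k^2$. ∎

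## 5 Computational Complexity

For fixed $k$, the table has polynomially many entries. The game of Sect. 4.3 can then be solved approximately in polynomial time.

**Proposition 3 (Efficient aggregation).** *Fix $k\ge k_0$. Given the pairwise marginals of the predictions $f_L$ and $\zeta>0$, one can compute $\hat\sigma$ and $W$ in time polynomial in the input size and $1/\zeta$, such that (2) holds with $3\delta_k$ in place of $\delta_k$ and an additive term $\zeta$.*

*Proof.* We may assume $\delta_k\le1$. Let the second player run projected online gradient ascent on $\mathcal T$. In round $t$, answer its choice $p^t$ with a ranking $\sigma_t$ of risk at most $(1+\delta_k)\operatorname{opt}_{p^t}(\mathcal L)$. The approximation scheme of [10] finds one in polynomial time. Use linear programming to find a cover $W_t$ maximizing $\sum_LW(L)R_{p^t}(f_L)$.

By Proposition 1, the affine function
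$$G_t(p)=R_p(\sigma_t)-(1+3\delta_k)\sum_LW_t(L)R_p(f_L)$$
is nonpositive at $p^t$. Its gradient has norm $O(m)$, and $\mathcal T$ has diameter $O(m)$. The regret bound of [15], which is of order diameter times gradient norm times $\sqrt T$, gives
$$\max_{p\in\mathcal T}\frac1T\sum_{t\le T}G_t(p)=O(m^2/\sqrt T).$$
After $T=O(m^4/\zeta^2)$ rounds, output a uniformly chosen $\sigma_t$ and the average of the covers $W_t$. ∎

## 6 Conclusion and Future Research

Under Kendall's distance, rankings of small subsets can be combined with a relative loss that vanishes as $k$ grows, independently of the number of labels. For competitive local predictors, the optimal loss is $k^{-1/3+o(1)}$. The result is asymptotic, and our constants give no useful guarantee for the values $k=3,4$ favored by the experiments in [6].

Three questions remain open. For exactly Bayes-optimal local predictions, the subset size needed for a factor $1+\varepsilon$ lies between $\Omega(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-3})$. The bounds of Theorems 1 and 2 differ by a factor $e^{O(\sqrt{\log k})}$ in the relative loss. Finally, Lemma 3 uses the triangle inequality, so cyclic or incomplete training preferences require a different argument.
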